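# A short proof that TRW-S and min-sum diffusion share a stopping condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov and Schoenemann extended sequential tree-reweighted message passing (TRW-S) to higher-order graphical models. They showed that its stopping condition matches that of min-sum diffusion, in the sense that there are bound-preserving maps in both directions. We give a simpler proof, under weaker assumptions. One map is linear, the other is a single sweep through each tree, and one greedy extension lemma verifies both. The same tools yield the other two theorems of their paper.

## 1 Introduction

This paper concerns MAP-MRF inference, the minimization of a sum of terms that each depend on a subset of discrete variables. Two standard methods improve a lower bound on the minimum. *Min-sum diffusion* (MSD) [13] bounds the terms separately and stalls at *$J$-consistent* vectors. *TRW-S* [5] groups the terms into trees and stalls at vectors satisfying *weak tree agreement*. Kolmogorov and Schoenemann [7] generalized TRW-S to junction trees. Their main structural result, Theorem 4.5, says that the two stopping conditions coincide up to reparameterization.

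**Contributions** We give a simpler proof of that theorem. The proof in [7] has three lemmas, two of which are separate inductions on the tree. One induction carries three claims and calls the junction tree algorithm at every step, so it also needs the correctness of that algorithm. Two observations remove most of this work.

- Going from trees to factors does not require the min-marginals of a tree. It suffices that its terms have one common minimizer, and a single sweep arranges this.
- Going from factors to trees does not require any reparameterization. It suffices to divide each term proportionally among the trees.

Both directions then reduce to Lemma 2.2, whose proof takes a few lines. Assumptions 4 and 5 of [7] are not needed. For completeness we also prove Theorems 4.2 and 4.7 of [7], on averaging and on monotonic chains. The theorems keep their original numbers. The proof of Theorem 4.5 uses only section 2 and Definitions 4.1 and 4.4, and no outside result is assumed anywhere.

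**Related work** The closest work is [7] itself. From it we keep the way witnesses are converted, by projection in one direction and by a join in the other. The proportional split also appears there, as a storage scheme (eq. 18).

Our tools are classical. Greedy extension under a one-directional consistency condition goes back to Freuder [4] and Dechter and Pearl [3]; see [1] for junction trees. The sweep is dynamic programming written as a reparameterization, as in [2, 10]. The common-minimizer criterion underlies tree agreement in [12]. Our contribution is the reduction of the theorem to these tools.

For pairwise models, Sontag and Jaakkola [9] give monotone transformations between dual formulations, and Savchynskyy [8] proves the equivalence of acyclic decompositions. Kolmogorov [6] avoids trees by introducing another algorithm, SRMP, and characterizes it by $J$-consistency. That SRMP includes generalized TRW-S is stated there as a conjecture. Fixed points and convergence of coordinate methods in general are studied in [14, 11].

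## 2 Background and notation

We use the setting of [7, 13]. Each node $v$ of a finite set $V$ has a finite non-empty label set $\mathcal X_v$. We write $\mathcal X_A$ for the labelings of $A\subseteq V$, and $x_A$ for the restriction of a labeling to $A$. A family $\mathcal F$ of non-empty subsets of $V$, called *factors*, is given. A vector $\theta$ of functions $\theta_A:\mathcal X_A\to\mathbb R$ defines
$$f(x\mid\theta)=\sum_{A\in\mathcal F}\theta_A(x_A).$$
The input is one such vector $\bar\theta$.

We denote the set of minimizers of a function $g$ by $\langle g\rangle$, and the projection of a set of labelings $\mathcal R$ to $B$ by $\pi_B(\mathcal R)$. The following rule holds because each $g_i-\min g_i$ is non-negative.

**Sum rule** *For functions $g_1,\dots,g_n$ on a finite set, $\min\sum_i g_i\ge\sum_i\min g_i$. Equality holds exactly when they have a common minimizer, and then $\langle\sum_i g_i\rangle=\bigcap_i\langle g_i\rangle$.*

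**Reparameterization** For factors $B\subset A$, a *shift* of $m:\mathcal X_B\to\mathbb R$ along $(A,B)$ subtracts $m(x_B)$ from $\theta_A(x_A)$ and adds it to $\theta_B(x_B)$. It leaves $f$ unchanged. Fix a set $J$ of such pairs, and write $\theta\equiv\theta'$ if the two vectors differ by shifts along pairs in $J$. MSD works with vectors $\theta\equiv\bar\theta$ and the bound
$$\Psi(\theta)=\sum_{B\in\mathcal F}\min\theta_B .$$

The *closure* $\bar J$ is the smallest superset of $J$ obeying this rule: for factors $C\subset B\subset A$, if it contains $(A,B)$, then it contains both or neither of $(A,C)$ and $(B,C)$. Put $\mathcal F_A=\{A\}\cup\{B\mid(A,B)\in\bar J\}$. The rule says that
$$\mathcal F_B=\{C\in\mathcal F_A\mid C\subseteq B\}\qquad\text{for } B\in\mathcal F_A. \tag{1}$$

**Proposition 2.1.** *(a) A shift along a pair in $\bar J$ is a sum of shifts along pairs in $J$.*
*(b) If $\pi_B(\mathcal R_A)=\mathcal R_B$ for all $(A,B)\in J$, then the same holds for all $(A,B)\in\bar J$.*

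The short verification is in Appendix A.

**Decomposition into junction trees** A factor $B$ is a *separator* if $(A,B)\in J$ for some $A$, and is *outer* otherwise. We are given a finite set $\mathcal T$ of trees with weights $\rho^T>0$ summing to one. The vertices of $T$ form a non-empty set $\mathcal O_T$ of outer factors, and the following conditions hold.

1. The factors of $T$ are $\mathcal F_T=\bigcup_{A\in\mathcal O_T}\mathcal F_A$.
2. If $P$ lies on the path in $T$ from $A$ to $C$, then $A\cap C\subseteq P$.
3. If $A$ and $P$ are adjacent in $T$, then $A\cap P\in\mathcal F_A\cap\mathcal F_P$.

Let $\mathcal T_B=\{T\mid B\in\mathcal F_T\}$ and $\rho_B=\sum_{T\in\mathcal T_B}\rho^T$. We require that every $\mathcal T_B$ be non-empty. This is automatic in [7], which assumes that each outer factor lies in exactly one tree.

For a collection $\boldsymbol\theta=(\theta^T\mid T\in\mathcal T)$ put
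$$\sigma(\boldsymbol\theta)=\sum_T\rho^T\theta^T,\qquad \nu^T=f(\cdot\mid\theta^T),\qquad \Phi(\boldsymbol\theta)=\sum_T\rho^T\min\nu^T .$$
TRW-S works with the bound $\Phi$ on the set $\Omega$ of collections that satisfy $\sigma(\boldsymbol\theta)\equiv\bar\theta$ and $\theta^T_B=0$ for $B\notin\mathcal F_T$. By Proposition 2.1(a), shifting in $\theta^T$ along a pair of $\bar J$ inside $\mathcal F_T$ keeps $\boldsymbol\theta$ in $\Omega$.

**Lemma 2.2 (greedy extension).** *Root $T$ at $A_0\in\mathcal O_T$. Suppose that sets $\mathcal Q_A\subseteq\mathcal X_A$, $A\in\mathcal O_T$, satisfy*
$$\pi_{A\cap P}(\mathcal Q_P)\subseteq\pi_{A\cap P}(\mathcal Q_A)\qquad\text{whenever $P$ is the parent of $A$.}\tag{2}$$
*Then every element of $\mathcal Q_{A_0}$ extends to a labeling $x$ of $V$ with $x_A\in\mathcal Q_A$ for all $A\in\mathcal O_T$.*

*Proof.* Start from the given element and label the outer factors one at a time, parents before children. Suppose it is the turn of $A$, with parent $P$. The path from $A$ to any earlier factor passes through $P$, so by condition 2 the nodes of $A$ already labeled are exactly those of $A\cap P$. Since $x_P\in\mathcal Q_P$, inclusion (2) supplies an element of $\mathcal Q_A$ that agrees with these labels. Use it to label $A$. At the end, label any remaining nodes arbitrarily. □

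## 3 TRW-S algorithm

We recall the two versions of the algorithm from [7]. For $B\in\mathcal F_T$ let
$$\nu^T_B(x_B)=\sum_{C\in\mathcal F_B}\theta^T_C(x_C),\qquad \mu^T_B(x_B)=\min_{x_{V-B}}\nu^T(x).$$
The second function is the *min-marginal* of $T$ at $B$.

### 3.1 General version of TRW-S

*Averaging* $B$ adds $\nu_B-\nu_B^T$ to $\theta_B^T$ for every $T\in\mathcal T_B$, where $\nu_B=\sum_{T\in\mathcal T_B}\rho^T\nu_B^T/\rho_B$. It does not change $\sigma(\boldsymbol\theta)$.

**Algorithm 1.** Start from $\boldsymbol\theta\in\Omega$ and repeat a pass that visits every separator, as well as any outer factor shared by several trees. On visiting $B$:

1. Reparameterize each $\theta^T$, $T\in\mathcal T_B$, so that $\nu_B^T=\mu_B^T$.
2. Average $B$.

The implementation of step 1 is immaterial for the analysis, since it changes no function $\nu^T$.

### 3.2 TRW-S with monotonic chains

Here and in section 4.2 we adopt the remaining assumptions of [7].

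4. $\{v\}\in\mathcal F_A$ whenever $v\in A\in\mathcal F$.
5. Each outer factor lies in exactly one tree.
6. $V$ is totally ordered, and each tree is a path $A_1,\dots,A_k$ in which $S_j=A_j\cap A_{j+1}$ is a proper final segment of $A_j$ and a proper initial segment of $A_{j+1}$.

Put $S_0=\{\min A_1\}$ and $S_k=\{\max A_k\}$. A chain consisting of one singleton factor is never updated, so we ignore it. In every other chain, all the $S_j$ are separators.

Fix a total order on separators such that $B\prec C$ whenever $\min B\le\min C$ and $\max B\le\max C$, with at least one inequality strict.

**Proposition 3.1.** *For a chain $T$ let $\mathcal D_j^+=\mathcal F_{A_j}-\mathcal F_{S_j}$ and $\mathcal D_j^-=\mathcal F_{A_j}-\mathcal F_{S_{j-1}}$.*

*(a) Separators in $\mathcal D_j^+$ strictly precede $S_j$, and separators in $\mathcal D_j^-$ strictly follow $S_{j-1}$.*

*(b) For each $i$, the sets $\mathcal D_j^+$ $(j<i)$, $\mathcal F_{A_i}$ and $\mathcal D_j^-$ $(j>i)$ partition $\mathcal F_T$.*

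*(c) We have $S_0\prec\dots\prec S_k$. Every separator $B\in\mathcal F_T$ satisfies $S_{i-1}\preceq B\preceq S_i$ for some $i$, and $B\in\mathcal F_{A_i}$ for each such $i$.*

See Appendix B for the proof.

*Sending a message* $A\to B$ in $T$ means shifting $\min_{x_{A-B}}(\nu_A^T-\nu_B^T)$ along $(A,B)$. The pair is *valid* if this function is zero, as it is just after the message. Validity depends only on the terms $\theta_C^T$ with $C\in\mathcal F_A-\mathcal F_B$.

**Algorithm 2.** Start from $\boldsymbol\theta\in\Omega$. Alternate forward passes, which visit the separators in increasing order, with backward passes, which visit them in decreasing order. On visiting $B$:

1. In each $T\in\mathcal T_B$, send $A_i\to B$ for the index $i$, if any, such that $S_{i-1}\prec B\preceq S_i$ (forward pass) or $S_{i-1}\preceq B\prec S_i$ (backward pass).
2. Average $B$.

## 4 Algorithm's analysis

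### 4.1 Analysis of Algorithm 1

**Weak tree agreement** We begin with the condition at which TRW-S stalls.

**Definition 4.1.** *Non-empty sets $\mathcal R^T\subseteq\langle\nu^T\rangle$, $T\in\mathcal T$, witness* weak tree agreement (WTA) for $B$ *if $\pi_B(\mathcal R^T)$ is the same for all $T\in\mathcal T_B$. The collection $\boldsymbol\theta$ satisfies* WTA *if one family is a witness for all $B\in\mathcal F$. The* enhanced *conditions (EWTA) require in addition that $\mathcal R^T=\langle\nu^T\rangle$.*

The use of one family for all factors follows [5] and the proofs in [7].

**Theorem 4.2.** *Suppose that averaging $B$ in Algorithm 1 turns $\boldsymbol\theta$ into $\tilde{\boldsymbol\theta}$.*

*(a) $\Phi(\tilde{\boldsymbol\theta})\ge\Phi(\boldsymbol\theta)$.*

*(b) If $(\mathcal R^T)$ witnesses WTA for $B$, then the bound is unchanged and $\mathcal R^T\subseteq\langle\tilde\nu^T\rangle$ for all $T$. Thus the family remains a witness.*

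*(c) If the bound is unchanged, then $\langle\tilde\nu^T\rangle\subseteq\langle\nu^T\rangle$ for all $T$.*

*(d) If the bound is unchanged and $\boldsymbol\theta$ violates EWTA for $B$, then this inclusion is strict for some $T\in\mathcal T_B$.*

Appendix C derives all four parts from one computation. The next consequence is deduced as in [7].

**Corollary 4.3.** *If $\boldsymbol\theta$ satisfies WTA, then Algorithm 1 keeps $\Phi$ constant and reaches EWTA in finitely many steps. Otherwise it increases $\Phi$ within finitely many steps.*

*Proof.* Under WTA the bound stays constant by (b). Whenever it stays constant forever, the finite sets $\langle\nu^T\rangle$ can only shrink by (c), so they stabilize. By (d), EWTA then holds, and the final sets witness WTA for the initial collection. □

**Relation to min-sum diffusion** The corresponding condition for MSD is the following.

**Definition 4.4.** *A vector $\theta$ is* $J$-consistent *if there are non-empty sets $\mathcal R_B\subseteq\langle\theta_B\rangle$, $B\in\mathcal F$, with $\pi_B(\mathcal R_A)=\mathcal R_B$ for all $(A,B)\in J$.*

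Let $\Omega^*$ consist of the collections in $\Omega$ that satisfy WTA, and let $\Lambda^*$ consist of the $J$-consistent vectors $\theta\equiv\bar\theta$.

**Theorem 4.5 (main theorem).** *There are maps $\phi:\Omega^*\to\Lambda^*$ and $\psi:\Lambda^*\to\Omega^*$ such that $\Psi(\phi(\boldsymbol\theta))=\Phi(\boldsymbol\theta)$ and $\Phi(\psi(\theta))=\Psi(\theta)$.*

*Proof.* View a collection $\boldsymbol\theta$ as a table with the function $\rho^T\theta_B^T$ in row $T$ and column $B$. Then $\Phi(\boldsymbol\theta)$ adds the minima of the row sums, and $\Psi(\sigma(\boldsymbol\theta))$ adds the minima of the column sums. Call a row or column *tight* if its entries have a common minimizer. If all rows and columns are tight, the sum rule gives
$$\Phi(\boldsymbol\theta)=\sum_{T,B}\rho^T\min\theta_B^T=\Psi(\sigma(\boldsymbol\theta)).\tag{3}$$
We produce such a table in each direction.

**Constructing $\psi$** Let $\theta\in\Lambda^*$, with sets $\mathcal R_B$ as in Definition 4.4. Define $\boldsymbol\theta=\psi(\theta)$ by
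$$\theta_B^T=\theta_B/\rho_B\quad\text{for }B\in\mathcal F_T,\qquad\theta_B^T=0\quad\text{otherwise.}$$
Then $\sigma(\boldsymbol\theta)=\theta$, so $\boldsymbol\theta\in\Omega$. Each column consists of non-negative multiples of one function and is therefore tight. Put
$$\mathcal R^T=\{x\mid x_A\in\mathcal R_A\text{ for all }A\in\mathcal O_T\}.$$
For $\mathcal Q_A=\mathcal R_A$, both sides of (2) equal $\mathcal R_{A\cap P}$, by condition 3 and Proposition 2.1(b). Lemma 2.2 thus applies with any root, and gives $\pi_A(\mathcal R^T)=\mathcal R_A$ for all $A\in\mathcal O_T$. Projecting further, we get $\pi_B(\mathcal R^T)=\mathcal R_B$ for all $B\in\mathcal F_T$.

So $\mathcal R^T$ is non-empty, and its elements minimize every entry of row $T$. Hence the rows are tight and $\mathcal R^T\subseteq\langle\nu^T\rangle$. The projections $\mathcal R_B$ do not depend on $T$, so WTA holds. The bounds are equal by (3).

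**Constructing $\phi$** Let $\boldsymbol\theta\in\Omega^*$, with witness $(\mathcal R^T)$. In each tree $T$, first shift every separator term $\theta_B^T$ entirely into some $A\in\mathcal O_T$ with $B\in\mathcal F_A$. Then root $T$ anywhere and visit its non-root vertices, children before parents. At a vertex $A$ with parent $P$, put $S=A\cap P$ and move the function
$$m(x_S)=\min_{x_{A-S}}\theta_A^T(x_A)$$
from $\theta_A^T$ to $\theta_P^T$. This is a shift of $m$ along $(A,S)$ and of $-m$ along $(P,S)$. None of these shifts changes $\nu^T$, so the new collection, still denoted $\boldsymbol\theta$, lies in $\Omega$ and has the same bound and witness. The value of $\phi$ is $\theta=\sigma(\boldsymbol\theta)\equiv\bar\theta$.

From its visit onwards, each non-root $A$ has $\min_{x_{A-S}}\theta_A^T=0$ for all $x_S$, so $\pi_S(\langle\theta_A^T\rangle)=\mathcal X_S$. Thus (2) holds trivially for $\mathcal Q_A=\langle\theta_A^T\rangle$. All other terms of $\theta^T$ are zero, so Lemma 2.2 shows that row $T$ is tight. By the sum rule, *every* minimizer of $\nu^T$ minimizes every entry of that row.

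Put $\mathcal R_B=\pi_B(\mathcal R^T)$, which by WTA is the same non-empty set for all $T\in\mathcal T_B$. Its elements therefore minimize every entry of column $B$. Hence the columns are tight and $\mathcal R_B\subseteq\langle\theta_B\rangle$. If $(A,B)\in J$, then any $T\in\mathcal T_A$ belongs to $\mathcal T_B$ by (1), so $\pi_B(\mathcal R_A)=\pi_B(\mathcal R^T)=\mathcal R_B$. Thus $\theta\in\Lambda^*$, and the bounds are equal by (3). □

### 4.2 Analysis of Algorithm 2

Fix a chain $T$. The *child* $C_j$ of $A_j$ is the target of its latest message, and is $S_{j-1}$ initially. In a forward pass $A_j$ sends to the separators of $T$ in $(S_{j-1},S_j]$ in increasing order. In a backward pass it sends to those in $[S_{j-1},S_j)$ in decreasing order. This schedule gives the following description.

**Proposition 4.6.** *When $B\in\mathcal F_T$ is averaged, $C_j=S_{j-1}$ if $B\preceq S_{j-1}$, $C_j=S_j$ if $B\succeq S_j$, and $C_j=B$ otherwise.*

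**Theorem 4.7.** *(a) If $(A_j,C_j)$ is valid before an operation of Algorithm 2, then it is valid after it.*

*(b) After the first forward pass all pairs $(A_j,C_j)$ are valid, and $\nu_B^T=\mu_B^T$ whenever $B\in\mathcal F_T$ is averaged. From then on Algorithm 2 is an instance of Algorithm 1.*

*Proof.* (a) A message from $A_j$ makes its new pair valid. Any other operation in $T$ during the visit to $B$ changes only $\theta_B^T$ and possibly the term of another outer factor, which is not in $\mathcal F_{A_j}$. A visit sends at most one message in $T$, so $C_j$ has the value given in Proposition 4.6. In each of the three cases $B\notin\mathcal F_{A_j}-\mathcal F_{C_j}$: the first two follow from Proposition 3.1(a), and the third is trivial. Validity is therefore unaffected.

(b) Every $A_j$ sends a message in the first pass, so (a) gives validity. When $B$ is averaged later, choose $i$ with $S_{i-1}\preceq B\preceq S_i$ and root $T$ at $A_i$. Then $C_i=B$, and every other $C_j$ is the intersection of $A_j$ with its parent. Proposition 3.1(b) gives
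$$\nu^T=\nu_B^T+\sum_j r_j,\qquad r_j=\nu_{A_j}^T-\nu_{C_j}^T .$$
By validity, $r_j\ge0$, and the zero set of $r_j$ projects onto $\mathcal X_{C_j}$. Any $x_B$ thus extends to a zero of $r_i$, and then by Lemma 2.2 to a common zero of all the $r_j$. Hence $\mu_B^T=\nu_B^T$. □

## 5 Conclusions

Up to reparameterization, weak tree agreement and $J$-consistency both describe a table of costs with tight rows, tight columns and compatible minimizers. The proportional split makes the columns tight, and $J$-consistency then takes care of the rows. The sweep makes the rows tight, and WTA then takes care of the columns. In this argument the running intersection property (condition 2) is used only in Lemma 2.2.

## Appendix A: proof of proposition 2.1

Each claim is a property of pairs that holds on $J$. It suffices to take factors $C\subset B\subset A$ such that $(A,B)$ has the property, and to show that $(A,C)$ has it exactly when $(B,C)$ does.

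For (a), the shifts of $m(x_C)$ along $(A,C)$ and along $(B,C)$ differ by the shift of the same function along $(A,B)$. For (b), we have $\pi_C(\mathcal R_A)=\pi_C(\pi_B(\mathcal R_A))=\pi_C(\mathcal R_B)$. □

## Appendix B: proof of proposition 3.1

By (1), each $C\in\mathcal D_j^+$ contains a node of $A_j-S_j$. We use this in (a) and (b); the arguments for $\mathcal D_j^-$ are symmetric.

**Part (a)** Since $S_j$ is a final segment of $A_j$, we get $\min C<\min S_j$ and $\max C\le\max S_j$. Thus $C\prec S_j$ if $C$ is a separator.

**Part (b)** By condition 2, a node of $A_j-S_j$ lies in no $A_l$ with $l>j$. This gives disjointness. Given $C\in\mathcal F_T-\mathcal F_{A_i}$, take $j$ nearest to $i$ with $C\in\mathcal F_{A_j}$, say $j<i$. Then $C\in\mathcal D_j^+$, because $\mathcal F_{S_j}\subseteq\mathcal F_{A_{j+1}}$.

**Part (c)** The node $\min A_j$ lies in $S_{j-1}$ but not in $S_j$, so (a) gives $S_{j-1}\prec S_j$. The singletons $S_0$ and $S_k$ hold the smallest and largest nodes of the chain, so $S_0\preceq B\preceq S_k$ and a suitable $i$ exists. For any such $i$, part (a) excludes $B$ from $\mathcal D_j^+$ for $j<i$ and from $\mathcal D_j^-$ for $j>i$. By (b), $B\in\mathcal F_{A_i}$. □

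## Appendix C: proof of theorem 4.2

Trees outside $\mathcal T_B$ do not change, so let $T$ range over $\mathcal T_B$. Put
$$\mu=\frac1{\rho_B}\sum_T\rho^T\mu_B^T,\qquad I=\bigcap_T\langle\mu_B^T\rangle=\bigcap_T\pi_B(\langle\nu^T\rangle).$$
Averaging produces
$$\tilde\nu^T(x)=\big[\nu^T(x)-\mu_B^T(x_B)\big]+\mu(x_B).$$
The bracket is non-negative and vanishes on some extension of every $x_B$. So $\min\tilde\nu^T=\min\mu$, and the minimizers are the $x$ for which the bracket vanishes and $x_B\in\langle\mu\rangle$. In particular,
$$\Phi(\tilde{\boldsymbol\theta})-\Phi(\boldsymbol\theta)=\min\sum_T\rho^T\mu_B^T-\sum_T\rho^T\min\mu_B^T .$$
By the sum rule this is non-negative, which proves (a). It is zero exactly when $I\ne\varnothing$. In that case $\langle\mu\rangle=I$ and $\mu_B^T=\min\nu^T$ on $I$, so
$$\langle\tilde\nu^T\rangle=\{x\in\langle\nu^T\rangle\mid x_B\in I\}.\tag{4}$$
This proves (c). In (b), the common projection $\pi_B(\mathcal R^T)$ is a non-empty subset of $I$, so the bound is unchanged and (4) retains $\mathcal R^T$. In (d), some $\pi_B(\langle\nu^T\rangle)$ is strictly larger than $I$, so (4) removes a labeling. □
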